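# WHICH LOGIT CONSTRAINTS KEEP SOFTMAX POLICY GRADIENT GLOBALLY OPTIMAL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent convergence proofs for softmax policy gradient confine the logits to one particular polytope, whose radius grows with the target accuracy. We determine exactly which convex sets can play this role. The criterion is closure under the entrywise maximum, once logits are taken up to statewise shifts. If a bounded convex set has this property, then at every radius all stationary points are globally optimal and all zero-sum Markov games have an equilibrium. If it does not, then at every large radius some MDP has a local maximum that traps gradient ascent, and some game has no approximate equilibrium. The size of both failures is bounded below independently of the radius. The classification covers all log-linear policy classes with compact convex weight constraints. It shows that the only admissible norms are Lipschitz norms for a metric on the actions, and that the polytope used in earlier work is the only admissible norm ball invariant under relabeling. For Euclidean balls over $n\ge3$ actions, the guarantees hold exactly up to radius $\sqrt{2n/(n-2)}$.

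## 1 INTRODUCTION

Softmax gradients vanish near deterministic policies, so uniform convergence rates call for bounded logits. There are many ways to bound them. One can clip them, center and then bound them, limit their Euclidean norm, or constrain the weights of a model that produces them.

In their analysis of expert-regularized Markov games, Anonymous (2027) follow Kalogiannis & Farina (2025) and use, up to centering,
$$X_R=\{\chi:\ |\chi_{s,a}-\chi_{s,b}|\le 2R\ \text{ for all } s,a,b\},\qquad R=\Theta(\log(1/\epsilon)).$$
Their proof needs $X_R$ to be convex in order to project onto it. It also needs the softmax image of $X_R$ to be convex (their Lemma 17) in order to pass from stationarity to optimality. This could be a limitation of the proof. A large ball of any shape approximates every policy, so one might expect the shape to stop mattering as $R$ grows. We ask: *for which constraints do global optimality and the minimax theorem survive, even approximately, as the radius grows?*

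**Scope of the guarantees.** The classification is a worst-case statement over environments. The discount factor in our counterexamples depends on $R$, and the size of the failure depends on the shape of the constraint. For nonconvex classes, such as neural policies, we obtain only a necessary condition.

### 1.1 Contributions

- *A complete classification.* A convex logit domain either is closed under entrywise maximum and never fails, or fails by a constant amount at every large radius (Theorem 3).
- *Norms and function approximation.* We identify all admissible norms and characterize $X_R$ (Corollary 6). An admissible nonconvex class must be able to maximize its logit margins at all states simultaneously (Corollary 7).
- *An exact radius.* We locate the threshold for Euclidean balls (Theorem 8).

**New technical ingredients.** A nonconvex policy set need not have bad local maxima (Remark 2), so proving nonconvexity is not enough. We magnify the domain around a carefully chosen missing point and take a Hausdorff limit of the resulting policy sets. Equality cases of the AM–GM inequality give a chain of faces of this limit. On one of these faces, two actions can each be played but never both. That face yields the trap and the duality gap.

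| Constraint, with $n\ge3$ actions | Guarantees at large $R$ |
|---|---|
| $X_R$, equivalently clipping each logit to $[-R,R]$ | hold |
| Logits within $R$ of a fixed action's logit | hold |
| Logits at most $R$ above their statewise mean | hold |
| Logits within $R$ of their statewise mean | fail |
| Log-linear weights in a Euclidean ball, feature rank $\ge2$ modulo shifts | fail |
| Any convex domain that is not a product over states | fail |

Table 1: Some consequences of Theorem 3.

### 1.2 Related Work

The closest results verify convexity for specific domains. Besides the two papers above, Wolf et al. (2026) bound logits relative to a fixed action. Scherrer & Geist (2014) and Bhandari & Russo (2024) give sufficient conditions for local policy search to succeed. Bowling & Veloso (2004) show that restricting policies can destroy equilibria, and that statewise convexity preserves them. Mei et al. (2023) study reward-dependent conditions for unconstrained log-linear bandits. Grand-Clément et al. (2024) prove that rectangularity is necessary for dynamic programming in robust MDPs. Ohara & Ishi (2018) classify the families that are *affine* in both logits and probabilities. We know of no earlier necessary and sufficient condition for logit constraints.

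Sets closed under shifts and maxima are the tropically convex sets of Develin & Sturmfels (2004). Their description by Bellman-type inequalities, our Lemma 1, is essentially known (Akian et al., 2012; Hill et al., 2019; Blekherman et al., 2022). Passing to exposed faces in order to disconnect a superlevel set is an idea from the theory of tight immersions (Kuiper, 1970; Banchoff, 1971).

## 2 PRELIMINARIES

### 2.1 Logit Domains

Fix a finite state set $\mathcal S$ and an action set $\mathcal A$ of size $n\ge2$. A *table* $\chi\in\mathbb R^{\mathcal S\times\mathcal A}$ defines the policy $\pi_s=\operatorname{softmax}(\chi_s)$. We write $h,i,j,k$ for entries $(s,a)$. A *shift* adds a separate constant to each row $\chi_s$ and leaves the policy unchanged.

**Definition 1.** A *domain* is a nonempty, closed, shift-invariant set $X$ of tables on which all differences $\chi_{s,a}-\chi_{s,b}$ are bounded. It is *max-closed* if it contains the entrywise maximum of any two of its points. Its dilation by $R>0$ is $RX$.

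Any compact set of tables becomes a domain when all shifts are added, and this does not change its policies.

### 2.2 Objectives and Solution Concepts

An MDP has decision states $\mathcal S$ and possibly further *passive* states, where the agent has a single action. Its discount is $\gamma\in[0,1)$, and its initial distribution is bounded below by $\varrho_{\min}>0$. Let $d$ be the normalized discounted state occupancy. For $\tau\ge0$ and a full-support reference policy, the agent maximizes
$$J^\tau(\chi)=\sum_s d_s\big(\langle r_s,\pi_s\rangle-\tau\,\mathrm{KL}(\pi_s\|\pi_{\mathrm{ref},s})\big).$$

In a zero-sum Markov game, the utility $U^\tau$ also adds the minimizing opponent's discounted KL term. Both players use stationary policies from their allowed sets. The *duality gap* is $\min\max U^\tau-\max\min U^\tau$. A gap of $\eta$ rules out $\epsilon$-equilibria for $\epsilon<\eta/2$.

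On a convex domain, let $\sigma(\chi)$ be the Euclidean distance from $\nabla J^\tau(\chi)$ to the normal cone at $\chi$. The point is *stationary* if $\sigma(\chi)=0$.

**Definition 2.** For $\eta>0$, an *$\eta$-trap* is a nonempty, relatively open, shift-invariant subset $W$ of the domain such that
$$\sup_{\partial W}J^\tau+\eta\ \le\ \sup_WJ^\tau\ \le\ \max J^\tau-\eta .$$
Here $\partial W$ is the relative boundary, and $\sup\emptyset=-\infty$.

A trap contains a local maximum that is at least $\eta$-suboptimal. It also confines projected gradient ascent on a convex domain. If $J^\tau$ is $L$-smooth and the step size is at most $1/L$, then along each step the objective stays at or above its starting value. So iterates that start in $W$ above the boundary value never leave $W$.

## 3 INSIGHTS ON MAX-CLOSED DOMAINS

A *Bellman inequality* has the form
$$\chi_h\le b+\sum_jw_j\chi_j, \tag{1}$$
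where $b\in\mathbb R$ and $w$ is a probability vector on the other entries in the row of $h$. We call $h$ its *head* and $\{h\}\cup\operatorname{supp}w$ its *support*. Let $\widehat X$ be the intersection of all Bellman inequalities valid on $X$. It is a convex domain and a product over states.

**Lemma 1.** *A convex domain $X$ is max-closed if and only if $X=\widehat X$.*

In terms of probabilities, (1) reads $\pi_h\le e^b\prod_j\pi_j^{w_j}$, and the right side is concave. Every dilation of a max-closed convex domain therefore satisfies the hypothesis of the next proposition.

**Proposition 2.** *Suppose a convex domain is a product over states and each factor has a convex softmax image. Let $p_{\min}$ be its smallest action probability, and let $\kappa=(1-\gamma)\varrho_{\min}p_{\min}$. In every MDP,*
$$\max J^\tau-J^\tau(\chi)\ \le\ \min\Big\{\frac{\sqrt2\,\sigma(\chi)}{\kappa},\ \frac{\sigma(\chi)^2}{4\tau\kappa^2}\Big\}, \tag{2}$$
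*where the second term is omitted if $\tau=0$. Every zero-sum Markov game in which both players use such domains has an equilibrium, for every $\tau\ge0$.*

This direction uses standard tools from Mei et al. (2020) and Shapley (1953). A fixed opponent's KL term is a state reward, so (2) holds for each player of a game.

## 4 CLASSIFYING LOGIT CONSTRAINTS

Our main result is that Section 3 accounts for every convex domain that works at large radii.

**Theorem 3.** *Let $X$ be a convex domain.*

**(A)** *If $X$ is max-closed, the conclusions of Proposition 2 hold on $RX$ for every $R>0$.*

**(B)** *Otherwise, there are $\eta>0$ and $R_0$, depending only on $X$, with the following property. For every $R\ge R_0$, every $\tau\ge0$ and all full-support references, there exist*

- *an MDP with an $\eta$-trap in $RX$, and*
- *a zero-sum Markov game with duality gap at least $\eta$ when the maximizer uses $RX$.*

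*Both have rewards in $[0,1]$, a uniform initial distribution and two passive states. The opponent has two actions. It may be unrestricted, or restricted at each state to any closed interval of probabilities containing $[1/4,3/4]$.*

In particular, if the worst-case duality gap tends to zero along some sequence $R\to\infty$, it is exactly zero at every radius. The proof of (B) goes through the following certificate.

**Definition 3.** A table $m$ is a *witness* for a domain $X$ if:

1. $m\notin X$;
2. for every entry $i$, some $\chi\in X$ satisfies $\chi\le m$ and $\chi_i=m_i$;
3. at every state, the supports of the Bellman inequalities valid on $X$ and tight at $m$ form a connected hypergraph on all of $\mathcal A$.

**Lemma 4.** *Every convex domain that is not max-closed has a witness.*

**Proposition 5.** *Every domain with a witness, convex or not, satisfies conclusion* (B).

Lemma 1 and Proposition 2 prove (A). Lemma 4 and Proposition 5 prove (B).

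The criterion is easy to apply. A full-dimensional polyhedral domain is max-closed exactly when each outer facet normal has a single positive entry (Appendix B.4). For norms, it takes the following form.

**Corollary 6 (Norms).** *A convex domain with $X=-X$ falls under* (A) *if and only if*
$$X=\{\chi:\ |\chi_{s,a}-\chi_{s,b}|\le D_s(a,b)\ \text{ for all }s,a,b\}$$
*for pseudometrics $D_s$ on $\mathcal A$. If such a domain is also invariant under relabeling states and actions, then $X=X_R$ for some $R\ge0$.*

An ellipsoid of dimension at least two is not a polytope. Euclidean weight constraints on log-linear policies of rank at least two therefore fail, however overparametrized the features are.

**Corollary 7 (Nonconvex classes).** *Let $X$ be any domain. Choose a baseline action $b_s$ at each state, and set $m_{s,a}=\max_{\chi\in X}(\chi_{s,a}-\chi_{s,b_s})$. If $m\notin X$, then* (B) *holds.*

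For example, take a network with weights in a compact set and output scale $R$. Suppose that at each state separately, it can strictly prefer either of two given actions to the other. To avoid (B), it must realize all $2^{|\mathcal S|}$ patterns of these preferences, each with maximal margin at every state.

**Remark 1.** Our construction uses a long horizon to reweight actions and to suppress the KL terms. If the logits are instead offsets from the expert logits $-Rm$, where $m$ is a witness, the same failures occur in a contextual bandit with $\tau=0$.

**Remark 2.** At a single radius, a nonconvex image need not produce bad local maxima. Let $P_0=\{p\in\Delta_4:p_4\ge\frac12,\ \min_ap_a\ge\frac1{100}\}$. Remove $O=\{p_1p_2p_3>cp_4^3\}$, with $c$ slightly below $1/27$. The remainder $P$ is convex in logits, but has a dent in the middle of one facet.

Through each point of $P\cap\partial O$ passes a short open segment in $P$ that meets $\overline O$ only there. A linear reward with a local maximum at that point is constant on the segment. It then has a local maximum of equal value at a point near which $P$ agrees with $P_0$. Hence every local maximum on $P$ is global.

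## 5 THE CRITICAL RADIUS OF EUCLIDEAN BALLS

The restriction $R\ge R_0$ in Theorem 3 cannot be removed. For Euclidean balls we find the exact radius at which failure begins.

**Theorem 8.** *Let $n\ge3$, and constrain the centered logits at each state to have Euclidean norm at most $R$. Put*
$$R_n=\sqrt{\frac{2n}{n-2}}.$$
*If $R\le R_n$, Proposition 2 applies. If $R>R_n$, then with $\tau=0$ some bandit has a suboptimal local maximum, and some $n\times2$ matrix game has no equilibrium.*

Since $R_n\le\sqrt6$, an admissible Euclidean ball cannot make one action more than $e^{\sqrt{12}}<32$ times as likely as another.

## 6 CONCLUSION

The pairwise logit constraint of Anonymous (2027) is forced: no other relabeling-invariant norm ball supports worst-case guarantees of that kind as the radius grows. For general convex domains, max-closure decides both global optimality and equilibrium existence. The classification at a fixed discount factor remains open.

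## A MAX-CLOSED DOMAINS: PROOFS OF SECTION 3

We begin with a separation lemma that is used twice.

**Lemma 9.** *Let $\mathcal K$ be a nonempty, convex, shift-invariant set of tables. Suppose $u$ satisfies every Bellman inequality valid on $\mathcal K$. For every entry $i$ and every $\varepsilon>0$, some $z\in\mathcal K$ has $z_i=u_i$ and $z\le u+\varepsilon$. If $\mathcal K$ is a domain, this also holds for $\varepsilon=0$.*

*Proof.* Consider the open convex set
$$O=\{z:\ z_i-u_i>z_j-u_j-\varepsilon\ \text{ for all } j\ne i\text{ in the row of }i\},$$
which contains $u$. If $O$ meets $\mathcal K$, a suitable shift of a common point proves the claim.

Otherwise, some $v\ne0$ satisfies
$$\sup_{\mathcal K}\langle v,\cdot\rangle\le\inf_O\langle v,\cdot\rangle<\langle v,u\rangle .$$
Since $\langle v,\cdot\rangle$ is bounded below on $O$, the vector $v$ vanishes outside the row of $i$, sums to zero, and has $v_j\le0$ for $j\ne i$. Dividing by $v_i>0$ gives a Bellman inequality valid on $\mathcal K$ and violated by $u$, a contradiction.

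For a domain, shift the other rows so that $z-u$ has maximum zero in each. The points $z$ then stay bounded as $\varepsilon\to0$, and we take a limit point. □

*Proof of Lemma 1.* The right side of (1) is monotone in $\chi$, so $\widehat X$ is max-closed. By Lemma 9, each point of $\widehat X$ is the maximum of finitely many points of $X$. □

*Proof of Proposition 2.* Let $V$ be the unnormalized regularized value function of $\pi$, and put
$$\Lambda_{s,a}=r_{s,a}-\tau\log\frac{\pi_{s,a}}{\pi_{\mathrm{ref},s,a}}+\gamma\,\mathbb E[V(s')\mid s,a]-V(s).$$
Then $\langle\pi_s,\Lambda_s\rangle=0$. For another feasible $\chi'$, telescoping gives
$$J^\tau(\chi')-J^\tau(\chi)=\sum_{s\in\mathcal S}d'_s\big(\langle\pi'_s,\Lambda_s\rangle-\tau\,\mathrm{KL}(\pi'_s\|\pi_s)\big). \tag{3}$$
Differentiating at $\chi'=\chi$ gives $\partial J^\tau/\partial\chi_{s,a}=d_s\pi_{s,a}\Lambda_{s,a}$.

By hypothesis, it is feasible to move $\pi_s$ linearly toward $\pi'_s$ while fixing the other states. The logit velocity $\xi=(\pi'_s-\pi_s)/\pi_s$ therefore lies in the tangent cone. With $\delta_s=\|\pi'_s-\pi_s\|_2\le\sqrt2$, we get
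$$d_s\langle\pi'_s,\Lambda_s\rangle=\langle\nabla_{\chi_s}J^\tau,\xi\rangle\le\sigma(\chi)\,\delta_s/p_{\min}.$$
We also have $d_s\ge(1-\gamma)\varrho_{\min}$. Pinsker's inequality gives $\mathrm{KL}(\pi'_s\|\pi_s)\ge\frac12\|\pi'_s-\pi_s\|_1^2\ge\delta_s^2$, where the last step uses that $\pi'_s-\pi_s$ sums to zero. Each bracket in (3) is thus at most $\sigma\delta_s/\kappa-\tau\delta_s^2$, which proves (2).

In a game, every regularized stage payoff is continuous and concave-convex on compact convex policy sets, so it has a saddle point. The stage-value operator is a $\gamma$-contraction in the supremum norm. The stage saddle points at its fixed point form an equilibrium, as in Shapley (1953). □

## B THE CLASSIFICATION: PROOFS OF SECTION 4

### B.1 Existence of a Witness

*Proof of Lemma 4.* By Lemma 1, $X\subsetneq\widehat X$. So some $v$ with zero row sums satisfies
$$\max_{\widehat X}\langle v,\cdot\rangle>\max_X\langle v,\cdot\rangle .$$
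Both sides are continuous among such $v$. After a perturbation, we may assume that no nonempty proper subset of a row of $v$ sums to zero.

Let $m$ attain the maximum over $\widehat X$. Then $m\notin X$, and Lemma 9 gives property 2.

Suppose property 3 fails. Then some row has a nonempty proper subset $U$ such that every tight support is either contained in $U$ or disjoint from it. Replacing $U$ by its complement in the row if necessary, assume $\langle v,\mathbf 1_U\rangle>0$.

Consider the cone $\mathcal K=\{t(z-m):t\ge0,\ z\in\widehat X\}$. It is convex and shift-invariant. It is also max-closed, since any two of its directions are feasible from $m$ with a common step size.

A Bellman inequality valid on $\mathcal K$ has $b\ge0$ and remains valid with $b=0$. Translated by $m$, the latter inequality is valid on $X$ and tight at $m$. Hence $\mathbf 1_U$ is constant on its support and satisfies it.

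Apply Lemma 9 to $u=\mathbf 1_U$ at every entry, and take the maximum of the resulting points. This gives $z\in\mathcal K$ with $\mathbf 1_U\le z\le\mathbf 1_U+\varepsilon$. For small $\varepsilon$ we have $\langle v,z\rangle>0$, contradicting the choice of $m$. □

### B.2 The Limit Policy Set

From here through B.3, $X$ need not be convex. Fix a witness $m$ and define
$$q^R(\chi)_s=\operatorname{softmax}\big(R(\chi_s-m_s)\big),\qquad Q_R=q^R(X).$$
The sets $Q_R$ are compact subsets of $\Delta(\mathcal A)^{\mathcal S}$. Every sequence $R\to\infty$ therefore has a subsequence along which $Q_R$ converges in Hausdorff distance to a compact set $Q$. Fix such a subsequence.

**Lemma 10.** *No point of $Q$ has all entries positive. For each $q\in Q$, there is $\bar q\in Q$ whose rows are uniform on their supports, with $\operatorname{supp}\bar q\supseteq\operatorname{supp}q$.*

*Proof.* Write $q=\lim q^R(\chi^R)$ with $\chi^R\in X$, shifted so that every row of $\chi^R-m$ has maximum zero. These tables are bounded, so they have a limit point $\chi\in X$. Every row of $\chi-m$ also has maximum zero.

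Since $q^R(\chi^R)_i\le e^{R(\chi_i^R-m_i)}$, the condition $q_i>0$ forces $\chi_i=m_i$. As $m\notin X$, this proves the first claim. For the second, hold $\chi$ fixed and take $\bar q=\lim q^R(\chi)$. Each row of $\bar q$ is uniform on the entries where $\chi=m$. □

**Lemma 11.** *There are a linear function $\ell\le0$ on $Q$ and entries $h\ne k$ such that $Q'=Q\cap\{\ell=0\}$ has the following properties:*

- *it contains points $x,y$ with $x_h\ge1/n$ and $y_k\ge1/n$;*
- *$q_hq_k=0$ for every $q\in Q'$.*

*Proof.* By property 3, we can list finitely many valid Bellman inequalities tight at $m$, state by state, with supports $N_1,\dots,N_M$, as follows. Within each state the supports cover the row, and each support after the first meets an earlier one.

Let the $t$-th inequality have head $h_t$ and weights $w^t$. It says that $\chi_{h_t}-m_{h_t}\le\sum_jw^t_j(\chi_j-m_j)$ on $X$. On every $Q_R$, and hence on $Q$,
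$$q_{h_t}\le\prod_{j\in\operatorname{supp}w^t}q_j^{w_j^t}\le\sum_jw_j^tq_j. \tag{4}$$
Thus $\ell_t(q)=q_{h_t}-\sum_jw_j^tq_j$ is nonpositive on $Q$. By the equality case of AM–GM, it vanishes exactly when $q$ is constant on $N_t$.

Put $Q^t=Q\cap\{\ell_1+\dots+\ell_t=0\}$. Say that a set *covers* entry $i$ if it contains a point with $q_i\ge1/n$.

The set $Q^0=Q$ covers every entry: take $\lim q^R(\chi)$ for the table $\chi$ in property 2. The set $Q^M$ is empty, because its points would have all rows uniform on $\mathcal A$, contrary to Lemma 10. So for some $t$, the set $Q^t$ covers every entry while $Q^{t+1}$ fails to cover some entry $k$. Set $h=h_{t+1}$ and $\ell=\ell_1+\dots+\ell_t$. The first property follows.

Suppose $q\in Q^t$ has $q_h>0$ and $q_k>0$. We claim that $q$ is positive on all of $N_1,\dots,N_{t+1}$.

- It is positive on $N_{t+1}$ by the first inequality in (4).
- It is constant on the union of any earlier supports at the same state, and that union meets $N_{t+1}$.
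- It is uniform on $\mathcal A$ at all earlier states.

The point $\bar q$ from Lemma 10 is therefore constant on each of these supports. Hence $\bar q\in Q^{t+1}$ and $\bar q_k\ge1/n$, a contradiction. This proves the second property. The two properties together imply $h\ne k$. □

### B.3 Constructing the MDP and the Game

*Proof of Proposition 5.* We first work along the subsequence fixed above.

**Step 1: a linear objective.** Let $\theta=1/(12n^2)$ and
$$f(q)=3n\,q_h+q_k+K\ell(q).$$
On $Q'\cap\{q_h=\theta\}$ we have $q_k=0$, so $f=1/(4n)$. On $Q'\cap\{q_h\le\theta\}$ we have $f\le1+1/(4n)$.

As $K\to\infty$, the supremum of $f$ over a compact subset of $Q$ decreases to its supremum over the part lying in $Q'$. We can thus fix $K$ so that $f<1/(2n)$ on $Q\cap\{q_h=\theta\}$ and $f<2$ on $Q\cap\{q_h\le\theta\}$. By the same reasoning, we can then fix $K'>0$ so that, on $Q$,
$$f(q)-K'|q_h-\theta|<\frac1{2n},\qquad\text{and}\qquad f(q)<2\ \text{ whenever }q_h\le\theta. \tag{5}$$
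By compactness and Hausdorff convergence, (5) also holds on $Q_R$ for all large $R$ in the subsequence.

The points of Lemma 11 satisfy $x_h>\theta$, $f(x)\ge3$, $y_h=0$ and $f(y)\ge1/n$. So for large $R$, the set $Q_R$ contains points $x',y'$ with
$$x'_h>\theta>y'_h,\qquad f(x')\ge\frac52,\qquad f(y')\ge\frac3{4n}. \tag{6}$$
By (5) and (6), the set $\{\chi\in X:q^R(\chi)_h<\theta\}$ is a $1/(4n)$-trap for $f\circ q^R$.

**Step 2: a duality gap.** Let
$$g(q,u)=f(q)+2K'u\,(q_h-\theta),$$
where $u$ ranges over a closed interval $I$ with $[-\frac12,\frac12]\subseteq I\subseteq[-1,1]$. Responding with $u=\pm\frac12$ and using (5) gives $\max_{Q_R}\min_I g\le1/(2n)$. Responding with $x'$ when $u\ge0$, and with $y'$ otherwise, gives $\min_I\max_{Q_R}g\ge3/(4n)$. The gap is at least $1/(4n)$.

**Step 3: realization.** Since the rows of $q$ sum to one, we can write $g(q,\pm1)=\langle g^\pm,q\rangle$. The tables $g^\pm$ differ only in the row of $h$. Their entries are bounded in absolute value by some $B>0$ independent of $R$.

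Add two absorbing passive states, *win* and *lose*, at which neither player has a choice. The reward is $1$ at *win* and $0$ elsewhere. Define
$$c_{s,a}=\exp\big(-R(m_{s,a}-\min_bm_{s,b})\big)\in(0,1].$$
At $s\in\mathcal S$, action $a$ stays at $s$ with probability $1-c_{s,a}$ and exits otherwise. Given an exit and the opponent's action $\pm$, the next state is *win* with probability $\frac12+g^\pm_{s,a}/(2B)$, and *lose* otherwise.

Under logits $R\chi$, the action that causes the exit has law proportional to $\pi_{s,a}c_{s,a}$. This law is exactly $q^R(\chi)_s$. Let $u$ be the opponent's probability of $+$ minus its probability of $-$ at the state of $h$.

Each step exits with probability at least $\min c>0$. As $\gamma\to1$, the occupancy of $\mathcal S$ therefore tends to zero uniformly over policies, and so do both KL terms. With a uniform initial state,
$$U^\tau\longrightarrow\frac12+\frac{g(q^R(\chi),u)}{2B(|\mathcal S|+2)}$$
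uniformly. Fixing the opponent to play uniformly gives an MDP whose limit has $f$ in place of $g$. For $\gamma$ close enough to $1$, both conclusions of (B) hold with
$$\eta=\frac1{16nB(|\mathcal S|+2)}.$$

**Step 4: all large radii.** If (B) were false, there would be radii $R_t\to\infty$ at which its conclusion fails for $\eta=1/t$. Steps 1–3 supply a fixed positive $\eta$ along a subsequence of these radii, for all $\tau$ and all references. This is a contradiction. □

### B.4 Consequences

*Facet criterion.* Facet normals of a domain have zero row sums, so a normal with a single positive entry defines a Bellman inequality. Conversely, suppose a facet normal $v$ has $v_i,v_k>0$ with $i\ne k$. Take $\chi$ in the relative interior of the facet. For small $t>0$, both points $\chi\pm t(e_i/v_i-e_k/v_k)$ lie in the facet, but their maximum violates its inequality. □

*Proof of Corollary 6.* The displayed sets are defined by Bellman inequalities. For the converse we use the lattice argument of Topkis (1976).

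If $X=-X$ is max-closed, it is a product by Lemma 1, and each factor is closed under both maxima and minima. On one factor, put $D(a,b)=\max(z_a-z_b)$. This is a pseudometric.

Suppose $m_a-m_b\le D(a,b)$ for all $a,b$. For each pair, a shifted maximizer $z^{ab}$ has $z^{ab}_a=m_a$ and $z^{ab}_b\le m_b$. Hence $m=\max_a\min_bz^{ab}$ belongs to the factor. Finally, invariance under relabeling makes $D_s(a,b)$ the same for all $s$ and all $a\ne b$. □

*Proof of Corollary 7.* Take a table attaining the maximum that defines $m_{s,a}$, and shift all its baseline entries to zero. This gives property 2. The inequalities $\chi_{s,a}\le m_{s,a}+\chi_{s,b_s}$ for $a\ne b_s$ are valid on $X$ and tight at $m$. Their supports form a star at each state, which gives property 3. Proposition 5 now applies. □

## C EUCLIDEAN BALLS: PROOF OF THEOREM 8

**Convexity for $R\le R_n$.** Let $p(\lambda)$ be a nonconstant line segment in the open simplex, and let $x(\lambda)$ be its centered logits. Write $\xi=x'$, which is the centered version of $p'/p$ and is nonzero. The vector $x''$ is the centered version of $-(p'/p)^2$. At a critical point of $\phi=\frac12\|x\|^2$ we have $x\perp\mathbf 1$ and $x\perp\xi$, so
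$$\phi''=\|\xi\|^2-\sum_ax_a\xi_a^2.$$

Normalize $\|\xi\|=1$. The component of $(\xi_a^2)_a$ orthogonal to $\mathbf 1$ and $\xi$ has squared norm
$$\sum_a\xi_a^4-\Big(\sum_a\xi_a^3\Big)^2-\frac1n .$$
The first two terms are the variance of $\xi_a$ under the probability weights $\xi_a^2$. This variance is at most $(\max\xi-\min\xi)^2/4\le1/2$. Since $\frac12-\frac1n=R_n^{-2}$, Cauchy–Schwarz gives $\phi''\ge1-\|x\|/R_n$. So $\|x(\lambda)\|$ has no interior maximum with value below $R_n$.

Now let $R<R_n$, and take centered $y,z$ of norm at most $R$. Let $M(t)$ be the largest centered logit norm on the segment from $\operatorname{softmax}(ty)$ to $\operatorname{softmax}(tz)$. This function is continuous, and $M(0)=0$. If $M(1)>R$, then $R<M(t)<R_n$ for some $t\in[0,1]$. That maximum would be interior, which is impossible. The softmax image is therefore convex. The case $R=R_n$ follows by taking the closure of the increasing union of these images.

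**Failure for $R>R_n$.** Consider the bandit reward $p_1+p_2$ and the centered logits
$$x=\Big(u+v,\ u-v,\ -\tfrac{2u}{n-2},\dots,-\tfrac{2u}{n-2}\Big).$$
For these logits,
$$\|x\|^2=R_n^2u^2+2v^2,\qquad \log\frac{p_1+p_2}{1-p_1-p_2}=\log\frac2{n-2}+\frac{R_n^2}2u+\log\cosh v .$$
Averaging the last $n-2$ logits cannot increase the norm or decrease the reward. So the best reward $M_0$ subject to $x_1=x_2$ is attained at $v=0$ and $u=R/R_n$.

Moving from this point along the sphere changes the log-odds by
$$\frac12\Big(1-\frac{R_n}R\Big)v^2+O(v^4),$$
which is positive for small $v\ne0$. Thus both sides of the hyperplane $x_1=x_2$ contain a point with the same reward $M_1>M_0$.

For small $\delta>0$, the maximum of $p_1+(1-\delta)p_2$ over the half-ball $x_2\ge x_1$ is attained where $x_2>x_1$. This point is a local maximum on the whole ball. Swapping its first two logits strictly improves it, so it is suboptimal.

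Finally, let an opponent choose between the payoffs $p_1+p_2\pm K(p_1-p_2)$. The min-max value is at least $M_1$ for every $K>0$, while the max-min value decreases to $M_0$ as $K\to\infty$. For large $K$ the game has no equilibrium. □
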